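\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Jav}{\overline{J}}
\allowdisplaybreaks

\title{Pattern preservation with infinite cost:\\ a long-run criterion for homogeneous dissipative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipativity with a coercive storage function is known to make limits of finite-horizon optimal controls optimal on the infinite horizon, under suitable conditions on the cost. That conclusion is empty when all controls have infinite cost. We ask whether the limits then minimize the long-run average cost. We consider stabilizable homogeneous control-affine systems with bounded controls, a convex control cost, and a state cost comparable to a power of the norm. We assume a comparison property that holds for irreducible positive bilinear systems and for systems whose direction is controllable in bounded time. Let $\beta(\rho)$ be the least average control cost that achieves a Lyapunov exponent at most $\rho$. We prove that all limits of controls that are optimal up to a bounded error are average optimal if and only if $\beta$ has no affine piece of nonzero slope immediately to the left of $0$. We also compute the largest possible loss, and the logarithmic term of the optimal value. For scalar systems with a power state cost, exactly optimal controls incur the full loss. For an open set of planar positive problems, which includes a quadratic regulator, no limit is average optimal, and no monotone terminal penalty repairs this.
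\end{abstract}

\section{Introduction}

Infinite-horizon optimal control problems fall into two groups, according to whether or not some control has finite cost.

In the first group, it is common to solve the problem on $[0,T]$ and let $T\to\infty$. Convergence results of this kind can be found in~\cite{Rod,CasKun}. Della Rossa and Freddi~\cite{DF} call a family of problems \emph{pattern preserving} when the limit, which inherits the piecewise structure of the finite-horizon controls, is optimal on $[0,\infty)$. Della Rossa, Freddi and Alves Lima~\cite{DFL} obtain this property from dissipativity with a coercive storage function. For nonlinear quadratic regulators, their result is an alternative: either every control has infinite cost, or the limits are optimal~\cite[Proposition~4.3]{DFL}.

The first branch of this alternative occurs in natural models. If an unstable equilibrium is unaffected by the input, as with the suppression of a pest or an infection, the control effort can never be relaxed for good. The dissipative example in~\cite[Example~4.1]{DFL} is of this type. Its limit control is optimal only because all controls have infinite cost, and we show in Example~\ref{ex:source} that it spends twice as much per unit time as necessary. This raises the question studied here: \emph{when the infinite-horizon cost is infinite, does the preserved pattern at least minimize the long-run average cost?}

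Problems with divergent cost have a long history in economic growth theory~\cite{Gale,CHL}, where approximation by long finite horizons underlies the notion of agreeable plan~\cite{HM}. The positive results closest to our question give sufficient conditions. Schochetman and Smith~\cite{SS} show, in discrete time, that paths which are optimal to each of their states are average optimal under a reachability condition. Zaslavski~\cite{Zas} characterizes agreeable solutions under an asymptotic turnpike property. Strict dissipativity together with reachability plays a similar role in~\cite{FK,Gru}, and~\cite{EKPZ} obtains for linear-quadratic problems an optimal value that is linear in $T$ up to a bounded term. Without ergodicity, the limit of the averaged values is studied by linear programming in~\cite{BG}. In our setting the reachability and turnpike arguments are unavailable: the state can become so small by time $t$ that bringing it back takes a time of order $t$.

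A separate line of work concerns the Lyapunov exponents of bilinear systems~\cite{ColKli} and extremal growth rates of positive systems~\cite{GSM,CGG}. We connect the two subjects through the least average control effort $\beta(\rho)$ that achieves an exponent at most $\rho$. This convex function is an analogue of Mather's minimal average action~\cite{Mather}. Put $\lambda=\beta(0)$. Let $-\theta$ and $-\theta_+$ be the left and right slopes of $\beta$ at $0$, and let $\kappa\ge0$ be the length of its affine piece to the left of $0$. Under the assumptions of Section~\ref{sec:prelim}, and in every dimension, we prove the following.
\begin{itemize}[leftmargin=*]
\item The optimal average cost is $\lambda$. For a state cost of degree $\gamma$, the optimal value on $[0,T]$ equals $\lambda T+\gamma^{-1}(\theta-\theta_+)\log T+o(\log T)$.
\item Among limits of controls that are optimal up to a bounded error, the largest average cost is exactly $\lambda+\theta\kappa$. All these limits are therefore average optimal if and only if $\theta\kappa=0$.
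\item If $\theta>0$, no control is even weakly overtaking optimal, so the average cost cannot be replaced by that finer criterion.
\end{itemize}
The loss has a simple cause. Along an affine piece of $\beta$, any extra effort spent on shrinking the state can be recovered later by letting it grow. On a finite horizon it pays to shrink first and recover at the end. In the limit, the recovery never takes place.

We then show that the loss also affects exactly optimal controls. For scalar systems with a power state cost it always equals $\theta\kappa$. For planar irreducible positive systems it is positive whenever $\lambda$ is below the effort of every constant control with nonpositive exponent. This is an open condition, and under it monotone terminal penalties do not restore average optimality.

The paper is organized as follows. Section~\ref{sec:prelim} introduces the problems, the long-run version of pattern preservation, and the function $\beta$. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:ex} treats scalar systems, planar systems and saturated models such as SIS epidemics. Section~\ref{sec:concl} concludes.

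\smallskip
\noindent\textbf{Notation:} The Euclidean norm and its operator norm are written $|\cdot|$. Inequalities between vectors are componentwise. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. The infimum of the empty set is $+\infty$. The letter $C$ denotes a constant that may change from line to line and never depends on times or horizons.

\section{Preliminaries: pattern preservation in the long run}\label{sec:prelim}

\subsection{Homogeneous systems and their costs}

Let $U\subset\R^m$ be nonempty, compact and convex. The control space $\cU=L^\infty((0,\infty),U)$ carries the weak$^\star$ topology, in which it is compact and metrizable. We consider
\begin{equation}\label{eq:sys}
x'(t)=a(x(t))+b(x(t))u(t),\qquad x(0)=\xi,
\end{equation}
where $a$ and $b$ are Lipschitz on $\R^n$ and positively homogeneous of degree one. The solution is denoted by $x^{u,\xi}$. We fix $M>0$ with $|a(x)+b(x)u|\le M|x|$ on $\R^n\times U$. We also fix a closed cone $K\neq\{0\}$, possibly $\R^n$, that is forward invariant under all controls, and write $K_0=K\setminus\{0\}$.

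The running cost is $\ell(x,u)=c(u)+g(x)$. The function $c:U\to\R$ is continuous and convex, with $\min c=0$ and $\max c=:\bar c$. The function $g$ is continuous, and for some positive $g_-,g_+,\gamma$,
\[
g_-|x|^\gamma\le g(x)\le g_+|x|^\gamma\qquad\forall x\in\R^n.
\]
For $\xi\in K_0$ we define the \emph{effort}, the \emph{state cost} and the \emph{logarithmic growth} by
\[
E_t(u)=\int_0^tc(u(s))\,ds,\qquad G_t(u,\xi)=\int_0^tg(x^{u,\xi}(s))\,ds,\qquad Y_t(u,\xi)=\log\frac{|x^{u,\xi}(t)|}{|\xi|}.
\]
The map $t\mapsto Y_t$ is $M$-Lipschitz. The total cost is $J_t=E_t+G_t$ and the optimal value is $V_T(\xi)=\inf_{u\in\cU}J_T(u,\xi)$. Arguments are omitted when they are clear.

We use the following standard facts. If $u_k\to u$, then the states converge locally uniformly and $E_t(u)\le\liminf_k E_t(u_k)$. In particular $V_T(\xi)$ is attained. It is nondecreasing in $T$, and
\[
V_T(\xi)\le J_t(u,\xi)+V_{T-t}(x^{u,\xi}(t))\le J_T(u,\xi),\qquad 0\le t\le T.
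\]

All these systems are dissipative with a coercive storage function. Indeed, $S(x)=g_-|x|^\gamma/(\gamma M)$ satisfies
\begin{equation}\label{eq:diss}
S(x^{u,\xi}(t))-S(\xi)\le G_t(u,\xi)\le J_t(u,\xi).
\end{equation}
They are therefore pattern preserving by~\cite[Theorem~3.3]{DFL}. If $G_\infty<\infty$, then~\eqref{eq:diss} shows that $|x(\cdot)|^\gamma$ is bounded, hence Lipschitz. Since it is also integrable,
\begin{equation}\label{eq:tozero}
G_\infty(u,\xi)<\infty\quad\Longrightarrow\quad Y_t(u,\xi)\to-\infty .
\end{equation}

Two assumptions are in force throughout.

\begin{assumption}[Stabilizability]\label{as:stab}
There exist $\xi\in K_0$ and $u\in\cU$ with $\limsup_{t\to\infty}Y_t(u,\xi)/t<0$.
\end{assumption}

\begin{assumption}[Imitation]\label{as:imit}
There exists $L\ge0$ such that, for all $\xi,\eta\in K_0$ and $u\in\cU$, some $v\in\cU$ satisfies
\[
E_t(v)\le E_t(u)+L,\qquad Y_t(v,\eta)\le Y_t(u,\xi)+L\qquad\forall t\ge0.
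\]
\end{assumption}

We say that $v$ \emph{imitates} the trajectory $x^{u,\xi}$. Since the system is autonomous, any segment of a trajectory can be imitated from any state.

\begin{prop}\label{prop:classes}
Assumption~\ref{as:imit} holds in each of the following cases.
\begin{enumerate}
\item[(P)] $K=\R^n_+$ and $a(x)+b(x)u=A(u)x$, with $A(u)$ Metzler and irreducible for every $u\in U$.
\item[(C)] There is $\tau_0\geq 0$ such that, for all $\xi,\eta\in K_0$, the state $\eta$ can be steered to a positive multiple of $\xi$ in time at most $\tau_0$.
\end{enumerate}
\end{prop}

\begin{proof}
In case (C), steer $\eta$ to the half-line through $\xi$ and then apply $u$. By homogeneity, $L=(2M+\bar c)\tau_0$ works.

In case (P), let $\Phi_u$ be the transition matrix from time $0$ to time $1$. It is known to be positive (see~\cite[Lemma~4]{CGG}), and we recall why. Along a solution in $K_0$ we have $x_i'\ge-Mx_i$, so the set $I(t)=\{i:x_i(t)>0\}$ is nondecreasing. If $I(1)$ were a proper subset, $I(t)$ would equal a proper subset $I$ on some interval. There $A_{ij}(u(t))=0$ almost everywhere for $i\notin I$ and $j\in I$, against irreducibility. By compactness of $\cU$, the entries of all the matrices $\Phi_u$ lie in an interval $[\phi_-,\phi_+]\subset(0,\infty)$.

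For unit vectors $\xi,\eta\in K$ this gives $x^{u,\eta}(t)\le\sqrt n(\phi_+/\phi_-)x^{u,\xi}(t)$ at $t=1$, and then for all $t\ge1$ by positivity. Since $|Y_t|\le M$ for $t\le1$, we can take $v=u$.
\end{proof}

\subsection{Limit controls}

Fix an initial state $x_0\in K_0$. If $V_T(x_0)\to\infty$, every sequence of controls is minimizing in the sense of~\cite[Definition~2.2]{DFL}. We use instead a finite-horizon version of Gale's good programs~\cite{Gale}.

\begin{definition}[Long-run pattern preservation]\label{def:main}
Given $T_k\to\infty$, a sequence $(u_k)$ in $\cU$ is \emph{good} if
\[
\sup_k\big(J_{T_k}(u_k,x_0)-V_{T_k}(x_0)\big)<\infty .
\]
A \emph{limit control} is the limit of a good sequence. It is \emph{exact} if each $u_k$ can be taken optimal on $[0,T_k]$. A control is \emph{average optimal} if it minimizes
\[
\Jav(u)=\limsup_{t\to\infty}\frac{J_t(u,x_0)}t .
\]
The problem is \emph{long-run pattern preserving} at $x_0$ if every limit control is average optimal.
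\end{definition}

Exact limit controls exist by compactness. The next example shows that they need not be average optimal.

\begin{example}[A preserved pattern that costs twice the optimum]\label{ex:source}
Consider the problem of~\cite[Example~4.1]{DFL}:
\[
x'=(1-u)x,\qquad x(0)=1,\qquad U=[0,2],\qquad \ell(x,u)=4u+|x|.
\]
Since $x'\le x$, every control satisfies
\[
J_t=4t-4\log x(t)+\int_0^tx(s)\,ds\ge4t-4\log x(t)+x(t)-1\ge4t-C.
\]
So all controls have infinite cost. By Pontryagin's principle, the switching function on $[0,T]$ is $4-\int_t^Tx(s)\,ds$, which is strictly increasing. For large $T$ the optimal control equals $2$ before a time $t_T$ and $0$ after it, where $e^{-t_T}(e^{T-t_T}-1)=4$. Hence $t_T=T/2-\log2+o(1)$.\footnote{The switching time is given as $T-4$ in~\cite{DFL}, where the derivative of the switching function is taken to be $1$ instead of $x(t)$. The limit control is unaffected.}

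The exact limit control is $u\equiv2$, with average cost $8$. The constant $u\equiv1$ has average cost $5$, and $u(t)=1+1/(1+t)$ attains the optimal average cost $4$.\hfill$\triangle$
\end{example}

\subsection{The price of a growth rate}

For $\rho\in\R$ we set
\[
\beta(\rho)=\inf\Big\{\limsup_{t\to\infty}\frac{E_t(u)}t\ :\ u\in\cU,\ \xi\in K_0,\ \limsup_{t\to\infty}\frac{Y_t(u,\xi)}t\le\rho\Big\}.
\]
This function is nonnegative and nonincreasing, and it does not depend on $g$. It vanishes at $M$ and is infinite below $-M$. By Assumption~\ref{as:stab} we can fix $r_0>0$ with $\beta(-r_0)<\infty$.

\begin{lemma}\label{lem:beta}
For all $u\in\cU$, $\xi\in K_0$ and $t>0$,
\begin{equation}\label{eq:jensen}
E_t(u)\ge t\,\beta\Big(\frac{Y_t(u,\xi)+L}t\Big)-L.
\end{equation}
Moreover, $\beta$ is convex in the interior of the half-line on which it is finite.
\end{lemma}

\begin{proof}
Imitate the segment $[0,t]$ over and over. Each repetition has effort at most $E_t+L$ and logarithmic growth at most $Y_t+L$. This gives~\eqref{eq:jensen}.

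Let $\rho=\mu\rho_1+(1-\mu)\rho_2$, with $\mu\in(0,1)$ and $\beta(\rho_i)<\infty$, and let $\varepsilon>0$. Choose trajectories that attain $\beta(\rho_1)$ and $\beta(\rho_2)$ within $\varepsilon$. Follow the first for a time $\mu t$ and imitate the second for a time $(1-\mu)t$. For large $t$, inequality~\eqref{eq:jensen} yields
\[
\beta(\rho+\varepsilon)\le\mu\beta(\rho_1)+(1-\mu)\beta(\rho_2)+2\varepsilon .
\]
Hence the right limit $\beta^+(\rho)=\lim_{\varepsilon\downarrow0}\beta(\rho+\varepsilon)$ is convex, and so continuous in the interior of its domain. Since $\beta^+(\rho)\le\beta(\rho)\le\beta^+(\rho-\varepsilon)$, it coincides there with $\beta$.
\end{proof}

The results are stated in terms of
\[
\lambda=\beta(0),\qquad\theta=-\beta'(0^-),\qquad\theta_+=-\beta'(0^+),\qquad
\kappa=\sup\{r\ge0:\ \beta(-r)=\lambda+\theta r\}.
\]
We have $0\le\theta_+\le\theta<\infty$ and $0\le\kappa\le M$. By convexity and monotonicity, $\beta(\rho)\ge\lambda-\vartheta\rho$ for all $\rho\in\R$ and $\vartheta\in[\theta_+,\theta]$. Taking $\rho=M$ shows that $\lambda>0$ implies $\theta_+>0$. With $L_0=(1+\theta)L$, inequality~\eqref{eq:jensen} gives
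\begin{equation}\label{eq:LB}
E_t(u)\ge\lambda t-\vartheta\,Y_t(u,\xi)-L_0\qquad\forall\,t\ge0,\ \vartheta\in[\theta_+,\theta].
\end{equation}
This applies to every segment of every trajectory. We use it with $\vartheta=\theta$ unless we say otherwise.

Finally, $\beta(-r)-\lambda-\theta r$ is nonnegative, and by convexity it is nondecreasing in $r\ge0$ as long as $-r$ is interior to the domain of $\beta$. Therefore, for $\bar r>0$,
\begin{equation}\label{eq:flat}
\beta(-r)\le\lambda+\theta\bar r\ \ \forall r\in[0,\bar r)\quad\Longrightarrow\quad\beta(-r)=\lambda+\theta r\ \ \forall r\in[0,\bar r),\ \text{ and so }\ \bar r\le\kappa .
\end{equation}
In particular $\beta(-r)=\lambda+\theta r$ on $[0,\kappa)$.

\section{Growth rates and the long-run pattern-preserving property}\label{sec:main}

The main result shows that the behavior of $\beta$ near $0$ decides the question.

\begin{thm}[Long-run pattern preservation]\label{thm:main}
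Let Assumptions~\ref{as:stab} and~\ref{as:imit} hold, and let $x_0\in K_0$.
\begin{enumerate}[leftmargin=*]
\item\label{it:value} The minimum of $\Jav$ is attained and equals $\lambda$. As $T\to\infty$,
\begin{equation}\label{eq:value}
V_T(x_0)=\lambda T+\frac{\theta-\theta_+}{\gamma}\log T+o(\log T).
\end{equation}
\item\label{it:limit} Every limit control satisfies $G_\infty<\infty$, $Y_t\to-\infty$, $\liminf_{t\to\infty}Y_t/t\ge-\kappa$, and
\begin{equation}\label{eq:regret}
J_t=\lambda t+(\theta+o(1))\,|Y_t|\qquad\text{as }t\to\infty.
\end{equation}
\item\label{it:char} If $\kappa>0$, then $u$ is a limit control if and only if
\begin{equation}\label{eq:rotated}
\sup_{t\ge0}\big(J_t(u,x_0)-\lambda t+\theta\,Y_t(u,x_0)\big)<\infty .
\end{equation}
Each such $u$ is the limit of a good sequence along any prescribed $T_k\to\infty$, and at least one of them satisfies $Y_t/t\to-\kappa$.
\item\label{it:iff} The maximum of $\Jav$ over the limit controls is $\lambda+\theta\kappa$. In particular, the problem is long-run pattern preserving at $x_0$ if and only if $\theta\kappa=0$.
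\end{enumerate}
\end{thm}

\begin{remark}[Scope of the criterion]
The condition $\theta\kappa=0$ involves neither the initial state nor the state cost. When it holds, all exact limit controls are average optimal. Its necessity is proved for good sequences. For exactly optimal controls, we prove the failure of average optimality only in the settings of Section~\ref{sec:ex}.
\end{remark}

\begin{remark}[The role of dissipativity]
The quantity in~\eqref{eq:rotated} is the dissipation associated with the supply $\ell-\lambda$ and the function $\theta\log(1/|x|)$ in the role of the storage. The singularity at the origin cannot be avoided. Indeed, let $\widetilde S\ge0$ be any storage function for $\ell-\lambda$ on $K_0$, and let $r>0$ and $|\xi|<1$. Along an $r$-arc of length $r^{-1}\log(1/|\xi|)$, as given by Lemma~\ref{lem:arc} below, the dissipation inequality yields
\[
\widetilde S(\xi)\ge\frac{\lambda-\beta(r)}r\log\frac1{|\xi|}-C_r ,
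\]
with $C_r$ independent of $\xi$. So if $\lambda>0$, the storage is unbounded near the origin. Coercivity at infinity does not prevent this.
\end{remark}

The proof takes the next two subsections. We first realize $\beta$ on finite intervals with a bounded error. We then use these controls to cut and paste optimal trajectories.

\subsection{Arcs with a prescribed growth rate}

The next lemma is a converse of~\eqref{eq:jensen}. Cutting a bounded number of pieces out of a long curve is an idea of Burago~\cite{Burago}, who used it for periodic metrics. We combine it with the rotation trick of the cycle lemma~\cite{DM} to control the intermediate states.

\begin{lemma}\label{lem:arc}
Put $L_1=4L+1$. For every $\rho$ with $\beta(\rho)<\infty$, every $t>0$ and every $\xi\in K_0$, there is a control $u$ with
\[
E_t(u)\le t\beta(\rho)+L_1,\qquad Y_s(u,\xi)\le\rho s+L_1\quad\forall s\in[0,t].
\]
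\end{lemma}

\begin{proof}
By the definition of $\beta$, there are a trajectory with control $w$ and a time $N\ge t$ such that $E_N/N\le\beta(\rho)+1/t$ and $Y_N/N\le\rho+1/t$. Apply Theorem~\ref{thm:SW} in the Appendix, with the fraction $t/N$, to the normalized measures on $[0,N]$ with densities $1$, $c(w)+1$ and $Y'+M+1$. We obtain a union $\Omega$ of at most three intervals with
\[
|\Omega|=t,\qquad\int_\Omega c(w)\le t\beta(\rho)+1,\qquad\int_\Omega(Y'-\rho)\le1.
\]
Place these intervals end to end, and let $h(s)$ be the integral of $Y'-\rho$ over the first $s$ units of time. Thus $h(t)\le1$. Let $s_0$ maximize $h$ on $[0,t]$, and rearrange time so that $[s_0,t]$ comes before $[0,s_0]$. The new partial integrals are
\[
h(s)-h(s_0)\le0\quad(s\ge s_0),\qquad h(t)-h(s_0)+h(s)\le1\quad(s\le s_0).
\]
The new arrangement consists of at most four trajectory segments. Starting from $\xi$, imitate them in order. Each imitation adds at most $L$ to the effort and to the logarithmic growth.
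\end{proof}

We call such a control a \emph{$\rho$-arc} of length $t$ from $\xi$. Its state cost satisfies
\begin{equation}\label{eq:arcG}
G_t\le g_+e^{\gamma L_1}|\xi|^\gamma\int_0^te^{\gamma\rho s}\,ds .
\end{equation}

\begin{lemma}[Rescaling]\label{lem:scale}
There is a constant $L_2$ with the following property. For all $\xi,\eta\in K_0$, $u\in\cU$ and $s\ge0$, there exists $v\in\cU$ such that
\begin{equation}\label{eq:scale}
J_T(v,\eta)\le E_T(u)+e^{-\gamma s}\frac{|\eta|^\gamma}{|\xi|^\gamma}\,G_T(u,\xi)+\frac{\bar c}{r_0}s+L_2(1+|\eta|^\gamma)\qquad\forall T\ge0 .
\end{equation}
Consequently, for every $R\ge1$ there is $C_R$ such that the following hold for all $T>0$.
\begin{enumerate}[label=(\alph*)]
\item If $|\eta|\le R$ and $|\eta|\le R|\xi|$, then $V_T(\eta)\le V_T(\xi)+C_R$.
\item If $|\xi|\le R$ and $J_T(u,\xi)\le V_T(\xi)+\Delta$, then the three quantities
\[
G_T(u,\xi),\qquad\max_{[0,T]}|x^{u,\xi}|^\gamma,\qquad T\min_{[0,T]}|x^{u,\xi}|^\gamma
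\]
are at most $C_R(1+\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $t_0$ by $r_0t_0=s+L+L_1+\gamma^{-1}\log(g_+/g_-)$. Let $v$ be a $(-r_0)$-arc of length $t_0$ from $\eta$, followed by an imitation of $x^{u,\xi}$. By~\eqref{eq:arcG}, the first part costs at most $\bar c\,t_0+g_+e^{\gamma L_1}|\eta|^\gamma/(\gamma r_0)$. Afterwards
\[
|x^{v,\eta}(t_0+t)|\le e^{-s}\Big(\frac{g_-}{g_+}\Big)^{1/\gamma}\frac{|\eta|}{|\xi|}\,|x^{u,\xi}(t)| .
\]
Since $J_T(v,\eta)\le J_{T+t_0}(v,\eta)$, we obtain~\eqref{eq:scale}.

For (a), take $u$ optimal and $s=\log R$. For (b), take $\eta=\xi$ and $e^{-\gamma s}=1/2$. This gives $V_T(\xi)\le J_T(u,\xi)-\frac12G_T(u,\xi)+C_R$, which bounds $G_T$. The other two bounds follow from~\eqref{eq:diss} and from $g\ge g_-|\cdot|^\gamma$.
\end{proof}

Thus the state cost of optimal controls stays bounded even when their total cost diverges. This is enough to determine the value.

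\begin{prop}\label{prop:value}
Item~\ref{it:value} of Theorem~\ref{thm:main} holds for every $x_0\in K_0$.
\end{prop}

\begin{proof}
Put $s=\gamma^{-1}\log T$ and fix $r\in(0,r_0]$. For large $T$, concatenate a $(-r)$-arc of length $s/r$, a $0$-arc of length $T-2s/r$, and an $r$-arc of length $s/r$. Since $Te^{-\gamma s}=1$, the state cost is bounded independently of $T$ by~\eqref{eq:arcG}. The effort is at most
\[
\lambda T+s\,\frac{\beta(-r)+\beta(r)-2\lambda}r+3L_1 .
\]
The fraction tends to $\theta-\theta_+$ as $r\downarrow0$. This gives the upper bound in~\eqref{eq:value}.

For an optimal control, Lemma~\ref{lem:scale}(b) gives $Y_T\le C$ and a time $t_0\le T$ with $Y_{t_0}\le-s+C$. Apply~\eqref{eq:LB} with $\vartheta=\theta$ on $[0,t_0]$ and with $\vartheta=\theta_+$ on $[t_0,T]$:
\[
V_T(x_0)\ge\lambda T-(\theta-\theta_+)Y_{t_0}-\theta_+Y_T-2L_0\ge\lambda T+(\theta-\theta_+)s-C .
\]
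This proves~\eqref{eq:value}, and with it $\Jav\ge\lambda$.

To attain $\lambda$, put $D=L_1+1$ and fix an integer $j_0\ge2D/r_0$. Concatenate $(-D/j)$-arcs of length $j$, for $j=j_0,j_0+1,\dots$ Each arc lowers $Y$ by at least $1$, so the arc of length $j$ has state cost at most $Cje^{-\gamma j}$. Its effort is at most $j\beta(-D/j)+L_1\le\lambda j+C$, because $\beta$ is Lipschitz on $[-r_0/2,0]$. At time $t$ the current index is $O(\sqrt t)$. Hence $J_t\le\lambda t+O(\sqrt t)$.
\end{proof}

\subsection{Changing the horizon}

The error in~\eqref{eq:value} is too large to say anything about a fixed initial interval. We need to compare different horizons with a bounded error.

\begin{lemma}\label{lem:shift}
For every $R\ge1$ there is $C_R$ with the following property. For all $\xi\in K_0$ with $|\xi|\le R$ and all $\tau_0>0$, there is $T_0$ such that
\[
|V_{T+\tau}(\xi)-V_T(\xi)-\lambda\tau|\le C_R\qquad\forall\,T\ge T_0,\ \tau\in[0,\tau_0].
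\]
\end{lemma}

The point is that $C_R$, unlike $T_0$, depends on neither $\xi$ nor $\tau_0$.

\begin{proof}
\emph{Inserting time.} Let $T\ge\max\{\tau_0,1\}$, and let $(u,x)$ be optimal on $[0,T]$. By Lemma~\ref{lem:scale}(b), there is $t_0$ with $|x(t_0)|^\gamma\le C_R/T$. A $0$-arc of length $\tau$ from $x(t_0)$ costs at most $\lambda\tau+C_R$ by~\eqref{eq:arcG}. It ends at a point $\eta$ with $|\eta|\le e^{L_1}|x(t_0)|$. By Lemma~\ref{lem:scale}(a), after enlarging the constant,
\[
V_{T+\tau}(\xi)\le J_{t_0}(u,\xi)+\lambda\tau+V_{T-t_0}(x(t_0))+C_R=V_T(\xi)+\lambda\tau+C_R .
\]

\emph{Removing time.} If $\lambda=0$, the reverse inequality follows from monotonicity in $T$. Suppose $\lambda>0$, so that $\theta>0$, and let $(u,x)$ be optimal on $[0,T+\tau]$. By~\eqref{eq:LB} and Proposition~\ref{prop:value}, we have $Y_{T+\tau}\ge-O(\log T)$. By Lemma~\ref{lem:scale}(b), $Y_{T+\tau}$ is bounded above. Both bounds depend on $\xi$ but are uniform in $\tau\le\tau_0$. Therefore
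\[
\Big|\frac1T\int_0^T(Y_{s+\tau}-Y_s)\,ds\Big|=\frac1T\Big|\int_T^{T+\tau}Y_s\,ds-\int_0^\tau Y_s\,ds\Big|\le\frac{\tau_0\,(|Y_{T+\tau}|+2M\tau_0)}T\le1
\]
for large $T$. A continuous function takes its mean value, so $|Y_{s+\tau}-Y_s|\le1$ for some $s\in[0,T]$. By~\eqref{eq:LB}, the cost on $[s,s+\tau]$ is at least $\lambda\tau-\theta-L_0$. The state $x(s)$ is bounded in terms of $R$, and $|x(s)|\le e|x(s+\tau)|$. So Lemma~\ref{lem:scale}(a) gives
\begin{align*}
V_{T+\tau}(\xi)&\ge J_s(u,\xi)+\lambda\tau-\theta-L_0+V_{T-s}(x(s+\tau))\\
&\ge J_s(u,\xi)+V_{T-s}(x(s))+\lambda\tau-C_R\ \ge\ V_T(\xi)+\lambda\tau-C_R .\qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~\ref{it:value} is Proposition~\ref{prop:value}.

\emph{Step 1: item~\ref{it:limit}.} Let $u_k\to u$ be a good sequence, with states $x_k$ and $x$. Lemma~\ref{lem:scale}(b) bounds $G_{T_k}(u_k)$ uniformly. Hence $G_\infty(u)<\infty$, and $Y_t(u)\to-\infty$ by~\eqref{eq:tozero}.

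Fix $t$ with $s:=-Y_t(u)>0$, and fix $r\in(0,r_0]$. The constants below do not depend on $t$, $r$ or $k$. A $(-r)$-arc of length $s/r$ from $x_0$ ends at a point of norm at most $e^{L_1}|x(t)|$, and $|x(t)|\le|x_0|$. By~\eqref{eq:arcG} and Lemma~\ref{lem:scale}(a), for large $k$,
\[
V_{T_k}(x_0)\le\frac sr\beta(-r)+V_{T_k-s/r}(x(t))+\frac Cr .
\]
For large $k$ we also have $|x(t)|\le2|x_k(t)|$. Since the sequence is good, the same lemma gives
\[
V_{T_k}(x_0)\ge J_t(u_k)+V_{T_k-t}(x(t))-C .
\]
By Lemma~\ref{lem:shift}, $V_{T_k-s/r}(x(t))-V_{T_k-t}(x(t))\le\lambda(t-s/r)+C$ for large $k$. Combine the three inequalities and let $k\to\infty$. Together with~\eqref{eq:LB}, this yields
\begin{equation}\label{eq:key}
\theta s-L_0\ \le\ J_t(u)-\lambda t\ \le\ \frac{\beta(-r)-\lambda}r\,s+\frac Cr .
\end{equation}
Divide by $s$, let $t\to\infty$, and then let $r\downarrow0$. This proves~\eqref{eq:regret}.

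Suppose that $Y_{t_j}/t_j\to-\bar r<0$ for some $t_j\to\infty$. By~\eqref{eq:regret}, $J_{t_j}/t_j\to\lambda+\theta\bar r$. Then~\eqref{eq:jensen} and the monotonicity of $\beta$ give $\beta(-r)\le\lambda+\theta\bar r$ for every $r<\bar r$. By~\eqref{eq:flat}, $\bar r\le\kappa$.

\emph{Step 2: characterization of the limit controls.} Let $\kappa>0$. Choosing $r<\kappa$ in~\eqref{eq:key} shows that limit controls satisfy~\eqref{eq:rotated}.

Conversely, let $u$ satisfy~\eqref{eq:rotated}, and let $x$ be its state. By~\eqref{eq:LB} we have $G_\infty(u)<\infty$, so $Y_t(u)\to-\infty$. Fix $\tau$ with $s:=-Y_\tau(u)>0$, and consider an optimal trajectory from $x_0$ on $[0,T]$. Its state cost is bounded independently of $T$. Hence, for large $T$, its logarithmic growth reaches $-s$ at a first time $t_1\le Ce^{\gamma s}$. Its state at that time has the same norm as $x(\tau)$. Using in turn~\eqref{eq:LB} with Lemma~\ref{lem:scale}(a), then Lemma~\ref{lem:shift}, then~\eqref{eq:rotated}, we get
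\begin{align*}
V_T(x_0)&\ge\lambda t_1+\theta s+V_{T-t_1}(x(\tau))-C\\
&\ge\lambda\tau+\theta s+V_{T-\tau}(x(\tau))-C\\
&\ge J_\tau(u)+V_{T-\tau}(x(\tau))-C
\end{align*}
for all $T$ larger than some $T_0(\tau)$, with $C$ independent of $\tau$.

Given $T_k\to\infty$, choose $\tau_k\to\infty$ so slowly that $T_k\ge T_0(\tau_k)$ for large $k$. Let $u_k$ agree with $u$ up to time $\tau_k$ and be optimal from there to $T_k$. Then $(u_k)$ is good and converges to $u$.

\emph{Step 3: a limit control with exponent $-\kappa$.} For each integer $j>1/\kappa$, let $w_j$ be a $(-\kappa+1/j)$-arc of length $j$ from $x_0$. Then
\[
Y_t(w_j)\le-\kappa t+L_1+1\qquad\forall t\in[0,j],
\]
so $G_j(w_j)\le C$. Since $\beta$ is affine on $(-\kappa,0]$, we also have $E_j(w_j)-\lambda j+\theta Y_j(w_j)\le(1+\theta)L_1$. Subtracting~\eqref{eq:LB} on $[t,j]$ gives
\[
J_t(w_j)-\lambda t+\theta Y_t(w_j)\le C\qquad\forall t\in[0,j].
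\]
Any cluster point $w$ of $(w_j)$ therefore satisfies~\eqref{eq:rotated} and $\limsup Y_t(w)/t\le-\kappa$. By Step~2 it is a limit control, and by Step~1, $Y_t(w)/t\to-\kappa$. This completes item~\ref{it:char}.

\emph{Step 4: item~\ref{it:iff}.} By item~\ref{it:limit}, every limit control has $\lambda\le\Jav\le\lambda+\theta\kappa$. If $\kappa=0$, the upper bound is attained by any limit control. If $\kappa>0$, it is attained by $w$.
\end{proof}

One might hope to rank the controls more finely than by $\Jav$. Recall that $u$ is \emph{weakly overtaking optimal} if $\liminf_{t\to\infty}(J_t(u)-J_t(v))\le0$ for every $v$, see~\cite{CHL}. No such control exists once stabilization has a positive marginal price.

\begin{prop}\label{prop:overtake}
Suppose $\theta>0$, and let $x_0\in K_0$. Then every control $u$ has infinite cost. Moreover, for every $D>0$ there is a control $v$ with $J_t(v)\le J_t(u)-D$ for all large $t$.
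\end{prop}

\begin{proof}
If $G_\infty(u)=\infty$, use~\eqref{eq:scale} with $\eta=\xi=x_0$ and $e^{-\gamma s}=1/2$. Otherwise $Y_t(u)\to-\infty$, and $J_t(u)\to\infty$ by~\eqref{eq:LB}. Given $s,t_1>0$, let $t_2$ be the first time after $t_1$ with $Y_{t_2}=Y_{t_1}-s$. Let $v$ equal $u$ on $[0,t_1]$, be a $0$-arc on $[t_1,t_2]$, and then imitate the part of $x^{u,x_0}$ after $t_2$. By~\eqref{eq:LB},
\[
E_t(v)\le E_t(u)-\theta s+L_0+L_1+L\qquad\forall t\ge t_2.
\]
Also $|x^{v,x_0}(t)|\le e^{s+L_1+L}|x^{u,x_0}(t)|$ for $t\ge t_1$. Hence $G_t(v)\le G_t(u)+Ce^{\gamma s}(G_\infty(u)-G_{t_1}(u))$. Choose first $s$ and then $t_1$ large.
\end{proof}

\section{Examples and Applications}\label{sec:ex}

We now compute $\beta$ in dimensions one and two, where we also obtain conclusions for exactly optimal controls. We then transfer the criterion to some systems that are not homogeneous.

\subsection{Scalar systems}

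Let $x'=\pi(u)x$ on $K=[0,\infty)$, with $\pi$ affine and $\min_U\pi<0$, and let $g(x)=|x|^\gamma$. Both assumptions hold, and Jensen's inequality gives $\beta(\rho)=\min\{c(u):u\in U,\ \pi(u)\le\rho\}$. Here exactly optimal controls always select the worst case of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:scalar}
In this setting, every exact limit control from every $x_0>0$ satisfies $Y_t/t\to-\kappa$ and $J_t/t\to\lambda+\theta\kappa$.
\end{prop}

\begin{proof}
Let $u$ be optimal on $[0,T]$. By Pontryagin's principle~\cite{Clarke}, for almost every $t$ the value $u(t)$ minimizes $c+P(t)\pi$ over $U$. Here $P(t)=\gamma\int_t^Tx(s)^\gamma ds$ is the product of state and costate. By compactness, for $r\in\{0,\kappa\}$ there is a point of $U$ at which $\pi\le-r$ and $c\le\lambda+\theta r$. Since $c\ge\lambda-\theta\pi$ on $U$, comparison with this point gives
\[
(P(t)-\theta)\big(\pi(u(t))+r\big)\le0,\qquad r\in\{0,\kappa\}.
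\]
The function $P$ is strictly decreasing. So there is $t_T\in[0,T]$ such that $Y'\le-\kappa$ before $t_T$ and $Y'\ge0$ after it.

Along a convergent sequence of optimal controls we must have $t_{T_k}\to\infty$, since otherwise $Y$ would be bounded below in the limit. Hence the limit satisfies $Y_t\le-\kappa t$, and item~\ref{it:limit} of Theorem~\ref{thm:main} concludes the proof.
\end{proof}

\begin{example}
In Example~\ref{ex:source} we have $\beta(\rho)=4(1-\rho)$ on $[-1,1]$. Thus $\lambda=\theta=4$ and $\kappa=1$, which explains the average cost $8$. Now replace $4u$ by $c(u)=u^2+\max\{u-1,0\}$. Then $\lambda=1$, $\theta=3$, $\theta_+=2$ and $\kappa=0$. This problem is long-run pattern preserving, and $V_T=T+\log T+o(\log T)$.\hfill$\triangle$
\end{example}

\subsection{Planar positive systems and a quadratic regulator}

In dimension one, strict convexity of $c$ removes the loss. In dimension two it does not, and the loss is robust. Consider case (P) with $n=2$. Let $\pi(u)$ be the Perron eigenvalue of $A(u)$, and assume $\min_U\pi<0$, so that Assumption~\ref{as:stab} holds. The least effort of a constant control with nonpositive exponent is
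\[
\lambda_{\rm st}=\min\{c(u):u\in U,\ \pi(u)\le0\}\ \ge\ \lambda .
\]
The first item below is in the spirit of the planar results of~\cite{GSM,CGG}, where constant controls determine stability and maximal growth.

\begin{thm}\label{thm:planar}
In this setting the following hold.
\begin{enumerate}[leftmargin=*]
\item For $\rho>\min_U\pi$, the number $\beta(\rho)$ is the minimum of $\int c\,d\nu$ over the probability measures $\nu$ on $U$ with $\int\pi\,d\nu\le\rho$. For fixed $U$, the condition $\lambda<\lambda_{\rm st}$ persists under small uniform perturbations of $A$ and $c$.
\item If $\lambda<\lambda_{\rm st}$, then $\theta>0$, and there is $\kappa_0>0$ such that every limit control from every $x_0\in K_0$ satisfies $\liminf_{t\to\infty}J_t/t\ge\lambda+\theta\kappa_0$.
\item Let $\lambda<\lambda_{\rm st}$, $x_0\in K_0$ and $T_k\to\infty$. Let $\varphi_k:\R^2_+\to(-\infty,+\infty]$ be nondecreasing in each coordinate. Suppose that $u_k$ gives a finite value to
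\[
J_{T_k}(v,x_0)+\varphi_k\big(x^{v,x_0}(T_k)\big)
\]
and minimizes it over $v\in\cU$ up to an error $\Delta$ independent of $k$. Then no cluster point of $(u_k)$ is average optimal.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: occupation measures.} Put $z=x_2/(x_1+x_2)\in[0,1]$ and $y=\log(x_1+x_2)$. Then $z'=F(z,u)$ and $y'=H(z,u)$, where $F$ and $H$ are continuous, and affine in $u$. The difference between $y(t)-y(0)$ and $Y_t$ is at most $\log2$. We have $F(z,u)=0$ exactly when $(1-z,z)$ is the Perron vector of $A(u)$, and in that case $H(z,u)=\pi(u)$. We write this relation as $z=\zeta(u)$, where $\zeta$ is continuous.

Call a finite positive measure $\mu$ on $[0,1]\times U$ \emph{closed} if $\int\psi(z)F(z,u)\,d\mu=0$ for every continuous $\psi$. The occupation measure of a trajectory segment with the same $z$ at both ends is closed. So is every \emph{limit measure} of a trajectory, that is, every weak limit of its normalized occupation measures on intervals $[0,t_j]$ with $t_j\to\infty$.

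Let $\mu$ be closed, let $\mu_1$ be its $z$-marginal, and let $\bar u(z)\in U$ be the conditional mean of $u$ given $z$. Since $F$ is affine in $u$, we have $F(z,\bar u(z))=0$ for $\mu_1$-almost every $z$. By Jensen's inequality,
\begin{equation}\label{eq:closed}
z=\zeta(\bar u(z))\ \ \mu_1\text{-a.e.},\qquad\int H\,d\mu=\int\pi(\bar u)\,d\mu_1,\qquad\int c\,d\mu\ge\int c(\bar u)\,d\mu_1 .
\end{equation}
Applied to limit measures, this shows that $\beta(\rho)$ is at least the stated minimum. Conversely, constant controls give $\beta(\pi(u))\le c(u)$. Integrating a supporting line of $\beta$ at $\rho$ against $\nu$ then gives the opposite inequality.

As a function of $(A,c)$, the number $\lambda_{\rm st}$ is lower semicontinuous by compactness. The number $\lambda$ is upper semicontinuous, because mixing a minimizing $\nu$ with a small mass at a point where $\pi<0$ makes the constraint strict. This proves item~1.

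\emph{Step 2: two separated regimes.} From now on $\lambda<\lambda_{\rm st}$. The function $d=c+\theta\pi-\lambda$ is nonnegative on $U$. Let $U_0$ be its zero set, and let $\nu$ attain $\beta(0)$. Then $0\le\int d\,d\nu=\theta\int\pi\,d\nu\le0$, so $\nu$ is carried by $U_0$.

If $\theta=0$, some point of $U_0$ would have $c=\lambda$ and $\pi\le0$, which is excluded. Hence $\theta>0$ and $\int\pi\,d\nu=0$. For the same reason, $\pi$ has no zero on $U_0$. So $U_0$ splits into nonempty compact sets $U_-$ and $U_+$, on which $\pi$ is negative and positive respectively. Put $\kappa_0=-\max_{U_-}\pi>0$. Since $\beta(\pi(u))=\lambda-\theta\pi(u)$ on $U_0$, we have $\kappa\ge\kappa_0$.

The compact sets $Z_\pm=\zeta(U_\pm)$ are disjoint. Otherwise $\zeta$ would be constant on a segment from $U_-$ to $U_+$. On that segment $\pi$ would be affine and $d$ convex, so $d$ would vanish at a zero of $\pi$.

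\emph{Step 3: bounded dissipation selects one regime.} We claim that, for every trajectory in $K_0$,
\begin{equation}\label{eq:dich}
\sup_t\,(E_t-\lambda t+\theta Y_t)<\infty\quad\Longrightarrow\quad\limsup_{t\to\infty}\frac{Y_t}t\le-\kappa_0\quad\text{or}\quad\liminf_{t\to\infty}\frac{Y_t}t>0 .
\end{equation}
By the hypothesis and~\eqref{eq:LB}, the function $I(t)=\int_0^t(c+\theta H-\lambda)\,ds$ is bounded. By~\eqref{eq:closed}, every limit measure has $\bar u(z)\in U_0$ and $z\in Z:=Z_-\cup Z_+$ almost everywhere. In particular, if $z(t)$ converges, its limit lies in $Z$.

If $z(t)$ does not converge, it takes some fixed value at times $t_j\to\infty$. Put $d_*(z)=\inf\{d(u):\zeta(u)=z\}$. This function is lower semicontinuous, and it has a positive lower bound outside each neighborhood of $Z$. By~\eqref{eq:closed} on $[t_1,t_j]$,
\[
\int_{t_1}^{t_j}d_*(z(t))\,dt\le I(t_j)-I(t_1)\le C .
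\]
Since $z(\cdot)$ is Lipschitz, it follows that $\operatorname{dist}(z(t),Z)\to0$.

In both cases, by continuity, $z(t)$ approaches just one of $Z_-$ and $Z_+$. Then either all limit measures have $\bar u\in U_-$ almost everywhere, or all have $\bar u\in U_+$. Every cluster point of $Y_t/t$ equals $\int\pi(\bar u)\,d\mu_1$ for some limit measure, so~\eqref{eq:dich} follows.

A limit control satisfies~\eqref{eq:rotated} and $Y_t\to-\infty$, so it falls in the first alternative of~\eqref{eq:dich}. With~\eqref{eq:LB}, this proves item~2.

\emph{Step 4: terminal penalties.} Passing to a subsequence, let $u_k\to u$, with states $x_k$ and $x$. Suppose that $\Jav(u)=\lambda$. By~\eqref{eq:LB} we have $G_t-\theta Y_t\le o(t)$, and by~\eqref{eq:diss} we have $Y_t\le\gamma^{-1}\log(1+CG_t)$. Hence $G_t=o(t)$ and $Y_t=o(t)$. In particular there are arbitrarily large times $t$ with $Y_t\le0$. Fix such a time $t\ge1$. By the proof of Proposition~\ref{prop:classes}, both coordinates of $x(t)$ are at least a fixed positive multiple of $|x(t)|$.

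Choose $u_\pm\in U_\pm$, and put $\pi_\pm=\pi(u_\pm)$. There is $B\geq 1$ with $|e^{sA(u_\pm)}|\le Be^{\pi_\pm s}$ for $s\ge0$. Let $h>0$ be a constant to be fixed below. Since $Y_t=o(t)$, for large $t$ there is $t'\in[0,t]$ with
\[
\pi_-t'+\pi_+(t-t')=Y_t-h .
\]
Let $v$ equal $u_-$ on $[0,t']$ and $u_+$ on $[t',t]$. Its effort is $\lambda t-\theta(Y_t-h)$. Its state satisfies
\[
|x^{v,x_0}(s)|\le B^2|x_0|\max\{e^{\pi_-s},e^{-\pi_+(t-s)}\}\qquad\forall s\in[0,t],
\]
so its state cost is bounded independently of $t$. Moreover $|x^{v,x_0}(t)|\le B^2e^{-h}|x(t)|$.

We can therefore fix $h$, independently of $t$, so that $x^{v,x_0}(t)\le(g_-/g_+)^{1/\gamma}x_k(t)$ for all large $k$. Continue $v$ by $u_k$ after time $t$. By linearity and positivity this inequality persists, so neither the later running cost nor the terminal penalty exceeds that of $u_k$. Hence $J_t(u_k)\le J_t(v)+\Delta$. Letting $k\to\infty$, we obtain
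\[
E_t(u)-\lambda t+\theta Y_t(u)\le C
\]
for arbitrarily large $t$, and then for all $t$ by~\eqref{eq:LB}. Now~\eqref{eq:dich} contradicts $Y_t=o(t)$.
\end{proof}

Since $\varphi_k$ may be infinite, item~3 also covers terminal constraints such as $x(T_k)\le x_0$ or $|x(T_k)|\le\varepsilon_k$.

\begin{example}[A quadratic regulator with bounded input]\label{ex:QR}
On $K=\R^2_+$, consider
\[
x'=\begin{pmatrix}-4&5-u\\5+u&-4\end{pmatrix}x,\qquad U=[-4,4],\qquad\ell(x,u)=|x|^2+u^2 .
\]
Here $\pi(u)=-4+\sqrt{25-u^2}$, so $\lambda_{\rm st}=9$. By strict concavity of the square root, $u^2+8\pi(u)\ge8$ on $U$, with equality only at $u=0$ and $u=\pm4$. At these points $\pi$ equals $1$ and $-1$ respectively. Hence $\beta(\rho)=8(1-\rho)$ on $(-1,1]$, so that $\lambda=\theta=8$ and $\kappa=\kappa_0=1$.

By Theorems~\ref{thm:main} and~\ref{thm:planar}, every limit of finite-horizon optimal controls, from every $x_0\in K_0$, has average cost $16$. The optimal average cost is $8$, and constant controls come arbitrarily close to $9$.\hfill$\triangle$
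\end{example}

\subsection{Saturated models}

Finally, we consider on $\R^n_+$ the system
\begin{equation}\label{eq:sat}
x'=A(u)x-\operatorname{diag}(q(x,u))\,x,\qquad0\le q_i(x,u)\le\bar q\,|x|,
\end{equation}
where $\bar q>0$ and $q$ is locally Lipschitz in $x$ and affine in $u$. The network SIS model $x_i'=(1-x_i)(B(u)x)_i-\delta_i(u)x_i$, with $B(u)$ nonnegative and $B,\delta$ affine in $u$, has this form with $q=B(u)x$. The running cost is $c(u)+w|x|$. We show that the linearization decides the question when the weight $w$ is large enough.

\begin{prop}\label{prop:sat}
Suppose that $x'=A(u)x$ satisfies \emph{(P)} and Assumption~\ref{as:stab}, and that $w>\bar c\,\bar q/r_0$. Let $x_0\in K_0$. Then the optimal values of~\eqref{eq:sat} and of its linearization differ by a quantity bounded in $T$. The two problems have the same good sequences and the same optimal average cost, and along each limit control their costs differ by a bounded quantity. In particular,~\eqref{eq:sat} is long-run pattern preserving at $x_0$ if and only if $\theta\kappa=0$ for the linearization.
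\end{prop}

\begin{proof}
Hats refer to~\eqref{eq:sat}. For a control $u$, put $N_t=\int_0^t|\hat x(s)|\,ds$. Comparison of positive linear systems gives $e^{-\bar qN_t}x(t)\le\hat x(t)\le x(t)$. Thus $\hat J_T\le J_T$, and
\[
G_T\le w\int_0^Te^{\bar qN_t}N_t'\,dt\le\frac w{\bar q}\,e^{\bar qN_T}.
\]
Apply~\eqref{eq:scale} with $\gamma=1$, $\eta=\xi=x_0$ and $s=\bar qN_T$. It gives $V_T\le E_T(u)+(\bar c\,\bar q/r_0)N_T+C$, that is,
\[
\hat J_T(u)\ge V_T+\Big(w-\frac{\bar c\,\bar q}{r_0}\Big)N_T-C .
\]
Hence $V_T-C\le\hat V_T\le V_T$. Together with $\hat J_T\le J_T$, this shows that the optimal average cost of~\eqref{eq:sat} is $\lambda$, and that good sequences of the linearization are good for~\eqref{eq:sat}.

Conversely, along a good sequence for~\eqref{eq:sat} the numbers $N_{T_k}$ are bounded. So the numbers $G_{T_k}$ are bounded, and the sequence is good for the linearization. Along a limit control, $0\le J_t-\hat J_t\le G_\infty<\infty$.
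\end{proof}

\section{Conclusions}\label{sec:concl}

When every control has infinite cost, a coercive storage function does not make the limit pattern efficient in the long run. For homogeneous systems satisfying Assumptions~\ref{as:stab} and~\ref{as:imit}, the largest excess of average cost among limits of good sequences is $\theta\kappa$, a number read off the effort needed to achieve each growth rate. In the plane, a positive excess can occur for all limits of optimal controls, with a quadratic cost, and it survives perturbations of the data.

Two questions remain open. The first is which value in $[\lambda,\lambda+\theta\kappa]$ exactly optimal controls select in general, especially for $n\ge3$, where constant controls need not determine extremal growth rates~\cite{CGG}. The second is what replaces the criterion for~\eqref{eq:sat} when the state weight is small, so that suppression competes with an endemic regime.

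\appendix
\section{Sets on which several measures agree}

Lemma~\ref{lem:arc} uses the following theorem with $p=3$. It refines Lyapunov's convexity theorem by bounding the number of intervals, and this bound is what keeps the total imitation error independent of time.

\begin{thm}[Stromquist and Woodall~\cite{SW}]\label{thm:SW}
Let $\mu_1,\dots,\mu_p$ be nonatomic Borel probability measures on a compact interval, and let $\alpha\in[0,1]$. Then there is a union $\Omega$ of at most $p$ subintervals such that $\mu_i(\Omega)=\alpha$ for $i=1,\dots,p$.
\end{thm}

\end{document}
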